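\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{{\bf i}}
\newcommand{\eh}{\widehat{\bf e}}
\newcommand{\rh}{\widehat{\bf r}}
\newcommand{\yh}{\widehat{\bf y}}

\begin{document}

\begin{center}
\Large\bf The range of validity of the residual stopping criterion in the harmonic Arnoldi method for $\varphi$-functions of sectorial matrices
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Krylov subspace methods for $\varphi_\ell(-tA){\bf v}$ are often stopped when a residual is small at the single time $t$. Wu, Zhang and Xu use this criterion in their harmonic Arnoldi method, and they bound the error by the residual times a factor that depends on the problem. We study when this factor can be replaced by a constant, for matrices whose numerical range lies in a sector of half-angle $\vartheta\le\pi/2$. We obtain three results, in exact arithmetic and for every nonnegative shift. First, after $k$ steps the error is at most $t(\ell^2-d^2)^{-1/2}$ times the residual norm, provided that $d=\max\{0,k+1-(k+\ell)\cos\vartheta\}<\ell$. Second, for complex matrices this range can hardly be enlarged. If $d\ge\ell+C_0\ell^{1/3}$, with an absolute constant $C_0$, the residual can vanish while the error does not. For $\vartheta=\pi/2$, a constant exists if and only if $k\le\ell-1$. Third, for real data with $\vartheta=\pi/2$ and $\ell\ge2$ the exact condition is $k\le2\ell+1$, and for $\pi/4<\vartheta<\pi/2$ we find the threshold asymptotically as $\ell\to\infty$. We also show that for $\vartheta=\pi/2$ and $k\ge2s+1$, the residuals of $\varphi_0,\ldots,\varphi_s$ can all vanish while none of the errors does. The main tool is an energy inequality for divided differences of $\varphi$-functions.

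\medskip
\noindent{\bf Keywords:} $\varphi$-functions, Harmonic Arnoldi method, Residual, Stopping criterion, Sectorial matrix, Divided differences.

\noindent{\bf AMS classifications:} 65F60, 65F15, 30C15.
\end{abstract}

\section{Introduction}

Exponential integrators \cite{HO} reduce a stiff system of differential equations to the computation of vectors
\begin{equation}\label{problem}
{\bf y}(t)=\varphi_\ell(-tA){\bf v},\qquad \ell=0,1,\ldots,s,
\end{equation}
where $A$ is a large matrix, $t>0$, and the entire functions $\varphi_\ell$ are given by
\begin{equation}\label{rec}
\varphi_0(z)=e^z,\qquad z\varphi_{\ell+1}(z)=\varphi_\ell(z)-1/\ell!.
\end{equation}
Throughout this paper the arithmetic is exact, and the numerical range of $A$ satisfies
\begin{equation}\label{sector}
W(A)\subset\Sigma_\vartheta=\{\rho e^{\ii\phi}:\ \rho\ge0,\ |\phi|\le\vartheta\},\qquad 0<\vartheta\le\pi/2 .
\end{equation}

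The standard tool for (\ref{problem}) is the Arnoldi method \cite{Saad}, and a harmonic variant was discussed in \cite{HH}. Wu, Zhang and Xu \cite{WZX} developed this variant for $\varphi$-functions and combined it with thick restarting. Their algorithm computes the $s+1$ vectors in one search subspace, and it stops when the $s+1$ residuals at the time $t$ are below a tolerance. For real sectorial matrices, Theorems 4.2, 4.3, 4.5 and 4.6 of \cite{WZX}, which build on \cite{DMR}, bound the error by a factor times the residual norm. However, the denominator of this factor contains the very matrix entry that makes the residual small. These theorems therefore leave open whether a small residual implies a small error.

Several other a posteriori bounds are available. Botchev {\it et al.} \cite{BGH,BKT} control the error by the residual on the whole interval $[0,t]$. For the exponential of a Hermitian matrix, Jia and Lv \cite{JL} use the residual at the time $t$ alone, with a factor that grows exponentially with the spread of the spectrum. Jawecki, Auzinger and Koch \cite{JAK} show in the Hermitian case that the error for $\varphi_\ell$ is at most $t$ times the residual norm for $\varphi_{\ell+1}$, and Jawecki \cite{Jaw} extends this to real Ritz values. For complex Ritz values, the bound of \cite{Jaw} replaces them by their real parts. It is compared there with the true residual when their imaginary parts are less than $\pi/(2t)$ in modulus, which is a restriction on the step size.

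In this paper, we ask for the best bound that involves nothing but the residual at the time $t$. Let $\eh_{\ell,k}(t)$ and $\rh_{\ell,k}(t)$ be the error and the residual after $k$ harmonic Arnoldi steps with shift $\gamma\ge0$. Denote by $C(k,\ell,\vartheta)$ the least constant such that
\begin{equation}\label{defC}
\|\eh_{\ell,k}(t)\|_2\le C(k,\ell,\vartheta)\;t\,\|\rh_{\ell,k}(t)\|_2
\end{equation}
for all complex $A$ and ${\bf v}$, of any size, that satisfy (\ref{sector}). We put $C=\infty$ if there is no such constant, and we write $C_{\mathbb R}$ when $A$ and ${\bf v}$ are required to be real. Our estimates hold for every fixed $t>0$ and $\gamma\ge0$, so these parameters are suppressed. The case $\gamma=0$ is the Arnoldi method.

The answer is governed by the number
\begin{equation}\label{defd}
d(k,\ell,\vartheta)=\max\{0,\ k+1-(k+\ell)\cos\vartheta\}.
\end{equation}
For $\ell\ge1$ we prove, with an absolute constant $C_0$, that
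\[
\frac1\ell\le C(k,\ell,\vartheta)\le\frac1{\sqrt{\ell^2-d^2}}\quad\mbox{if }d<\ell,
\qquad
C(k,\ell,\vartheta)=\infty\quad\mbox{if }d\ge\ell+C_0\ell^{1/3}.
\]
Thus the criterion ceases to be valid at
\[
k=\ell\cot^2(\vartheta/2)\,\big(1+O(\ell^{-2/3})\big),
\]
uniformly in $\vartheta$. For $\vartheta=\pi/2$ we find the threshold exactly, for both complex and real data. For real data and $\pi/4<\vartheta<\pi/2$ we find it asymptotically. Finally, for $\vartheta=\pi/2$ we limit what can be gained by testing the $s+1$ residuals together.

The residual is a divided difference of $\varphi_\ell$, and when all the nodes coincide it is a Kummer function. In that case the location of the zeros is a classical subject. We refer to Hille's Green transform \cite{Hille}, to the sectors of Saff and Varga for Pad\'e approximants of $e^z$ and their remainders \cite{SV1,SV3}, and to the half-plane results in \cite{BMN}. Our energy inequality is a Green transform in spirit. The new point is a choice of multipliers for which the interaction of distinct nodes is a variance, and so has a sign. For nodes in a disc, the passage from confluent to distinct nodes belongs to Ruscheweyh's convolution theory \cite{Rus}, which we do not use.

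Section 2 reduces the problem to a scalar one. The upper bound is proved in Section 3, and the lower bounds in Section 4. Section 5 treats real matrices, and Section 6 treats the simultaneous test.

\section{The harmonic Arnoldi method and its residual}

In this section, we express the residual and the error through one scalar function of the harmonic Ritz values. We then show that these values can be prescribed.

\subsection{A scalar representation of the residual}

Let $AV_k=V_kH_k+h_{k+1,k}{\bf v}_{k+1}{\bf e}_k^{\rm H}$ be the Arnoldi relation for $\mathcal K_k(A,{\bf v})$, and let $\beta=\|{\bf v}\|_2$. The harmonic Arnoldi approximation \cite{WZX} is
\begin{equation}\label{harm}
\yh_{\ell,k}(t)=V_k\varphi_\ell(-tT_k)\beta{\bf e}_1,\quad
T_k=H_k+{\bf g}{\bf e}_k^{\rm H},\quad
{\bf g}=\gamma h_{k+1,k}^2(I+\gamma H_k)^{\rm -H}{\bf e}_k .
\end{equation}
The error of an approximation $\yh$ is $\eh={\bf y}-\yh$, and its residual is
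\begin{equation}\label{res}
\rh(t)=-A\yh(t)-\yh'(t)-\frac\ell t\yh(t)+\frac1{t(\ell-1)!}{\bf v},
\end{equation}
where the last term is absent for $\ell=0$. The residual of (\ref{harm}) is a multiple of $V_k{\bf g}-h_{k+1,k}{\bf v}_{k+1}$, and it is orthogonal to $(I+\gamma A)\mathcal K_k(A,{\bf v})$.

A thick restart keeps the residual direction and $q<k$ harmonic Ritz vectors, and extends them by Arnoldi steps to a new search subspace $\mathcal V$. The approximation then receives a correction with values in $\mathcal V$, vanishing at $t=0$, that makes the residual orthogonal to $(I+\gamma A)\mathcal V$. We assume that all search subspaces have dimension $k$. For real data, conjugate vectors are kept together, as in \cite{WZX}.

By the {\it nodes} $\theta_1,\ldots,\theta_m$ we mean the harmonic Ritz values discarded in the earlier cycles, together with the $k$ values of the current cycle. Thus $m$ is the number of matrix-vector products, and $m=k$ in the first cycle. For real data the nodes are closed under conjugation. We write $\eh_{\ell,m}$ and $\rh_{\ell,m}$ for the current error and residual. Let $u_\ell$ be the function with Laplace transform
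\begin{equation}\label{defU}
U_\ell(z)=z^{-\ell}\prod_{j=1}^m(z+\theta_j)^{-1}.
\end{equation}
In terms of divided differences, with the node $0$ repeated $\ell$ times,
\begin{equation}\label{dd}
u_\ell(t)=t^{m+\ell-1}\exp[0,\ldots,0,-t\theta_1,\ldots,-t\theta_m]
=t^{m+\ell-1}\varphi_\ell[-t\theta_1,\ldots,-t\theta_m].
\end{equation}
The next proposition combines the known structure of thick restarting \cite{EEG,Morgan} with the known form of the residual \cite{Jaw}.

\begin{prop}\label{scalar}
Under {\rm(\ref{sector})}, all the nodes lie in $\Sigma_\vartheta$. With ${\bf w}=\prod_{j=1}^m(\theta_jI-A){\bf v}$, we have for $\ell\ge0$
\begin{equation}\label{rep}
t^\ell\,\rh_{\ell,m}(t)=u_\ell(t){\bf w},\qquad
t^\ell\,\eh_{\ell,m}(t)=\int_0^tu_\ell(\tau)e^{-(t-\tau)A}{\bf w}\,d\tau .
\end{equation}
\end{prop}

\begin{proof}
Let $(\theta,{\bf x})$ be a harmonic Ritz pair with $\|{\bf x}\|_2=1$, and put $a={\bf x}^{\rm H}A{\bf x}$. The condition $A{\bf x}-\theta{\bf x}\perp(I+\gamma A){\bf x}$ gives
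\[
\theta=a+\gamma\,\frac{\|A{\bf x}\|_2^2-|a|^2}{1+\gamma\bar a}.
\]
Both terms lie in the convex cone $\Sigma_\vartheta$.

Next, let $\mathcal V=\mathcal K_k(A,{\bf x})$ have dimension $k$. The projector $P$ onto $\mathcal V$ along $((I+\gamma A)\mathcal V)^\perp$ exists, since $0\notin W(I+\gamma A)$. Let $\chi$ be the characteristic polynomial of $T=PA|_{\mathcal V}$, whose zeros are the harmonic Ritz values. For $\deg p\le k$ we have $Pp(A){\bf x}=p(T){\bf x}$, and ${\bf x}$ is cyclic for $T$. Hence $p(A){\bf x}\perp(I+\gamma A)\mathcal V$ if and only if $p$ is a multiple of $\chi$.

Put ${\bf Y}(t)=t^\ell\yh(t)$. By (\ref{res}), the Laplace transform of $t^\ell\rh(t)$ is
\[
{\bf R}(z)=z^{-\ell}{\bf v}-(zI+A)(\mathcal L{\bf Y})(z).
\]
Suppose that at the start of a cycle $\mathcal V=\mathcal K_k(A,{\bf x})$ with ${\bf x}=\pi(A){\bf v}$, and that
\[
{\bf R}(z)=z^{-\ell}\rho(A){\bf x}/(\pi\rho)(-z)
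\]
for polynomials $\pi,\rho$ with $\deg\rho<k$. For the first cycle this holds with $\pi=\rho=1$ and $\mathcal L{\bf Y}={\bf 0}$. For fixed large $z$, the correction replaces $\rho(A){\bf x}$ by $p(A){\bf x}$, where $\deg p\le k$ and $p(-z)=\rho(-z)$. Orthogonality forces $p=\chi\,\rho(-z)/\chi(-z)$, so the cycle ends with
\[
{\bf R}(z)=z^{-\ell}(\pi\chi)(A){\bf v}/(\pi\chi)(-z).
\]
Write $\chi=\delta\rho_{\rm new}$, where the zeros of $\delta$ are the discarded values. The retained invariant subspace of $T$ is the range of $\delta(T)$, which is $\mathcal K_q(A,\delta(A){\bf x})$. The residual direction is $\rho_{\rm new}(A)\delta(A){\bf x}$. So the next search subspace is $\mathcal K_k(A,\delta(A){\bf x})$, and the induction continues with $\pi\delta$ and $\rho_{\rm new}$. This proves the first formula in (\ref{rep}). The second follows because ${\bf E}=t^\ell\eh$ satisfies ${\bf E}'=-A{\bf E}+t^\ell\rh$ and ${\bf E}(0)={\bf 0}$.
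\end{proof}

Since $\|e^{-\tau A}\|_2\le1$ for $\tau\ge0$, we obtain the implication
\begin{equation}\label{reduce}
\int_0^t|u_\ell(\tau)|\,d\tau\le c\,t\,|u_\ell(t)|
\quad\Longrightarrow\quad
\|\eh_{\ell,m}(t)\|_2\le c\,t\,\|\rh_{\ell,m}(t)\|_2 .
\end{equation}

\subsection{Matrices with prescribed harmonic Ritz values}

All our lower bounds occur in the first cycle. For given nodes, denote
\[
F_\ell(\lambda)=\int_0^te^{-\lambda(t-\tau)}u_\ell(\tau)\,d\tau .
\]
This is an entire function of $\lambda$, and it does not vanish identically.

\begin{prop}\label{realize}
Let $t>0$ and $\gamma\ge0$, and let $\theta_1,\ldots,\theta_k$ lie in the interior of $\Sigma_\vartheta$.
\begin{enumerate}
\item[{\rm(i)}] If $u_\ell(t)\ne0$, then $C(k,\ell,\vartheta)\ge|F_\ell(\lambda)|/(t|u_\ell(t)|)$ for all $\lambda>0$.
\item[{\rm(ii)}] If $u_\ell(t)=0$ for all $\ell$ in a finite set, then there are $A$ of order $k+1$ satisfying {\rm(\ref{sector})} and ${\bf v}$ such that $\rh_{\ell,k}(t)={\bf 0}$ and $\eh_{\ell,k}(t)\ne{\bf 0}$ for all these $\ell$.
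\end{enumerate}
If the nodes are closed under conjugation, then {\rm(i)} holds for $C_{\mathbb R}$, and the data in {\rm(ii)} can be taken real.
\end{prop}

\begin{proof}
Start from ${\rm diag}(\theta_1,\ldots,\theta_k)$. In the real case, use instead a real normal $2\times2$ block with positive subdiagonal entry for each nonreal pair. Replace the zero subdiagonal entries by a small positive number. The result is an unreduced upper Hessenberg matrix $T$ with eigenvalues $\theta_j$ and with $W(T)$ in the interior of $\Sigma_\vartheta$.

For small $h>0$, the implicit function theorem gives ${\bf g}=O(h^2)$, real if $T$ is real, such that
\[
{\bf g}=\gamma h^2(I+\gamma H)^{\rm -H}{\bf e}_k,\qquad H=T-{\bf g}{\bf e}_k^{\rm H}.
\]
Put
\[
A=\begin{bmatrix}H&{\bf 0}\\ h{\bf e}_k^{\rm H}&\lambda\end{bmatrix},\qquad{\bf v}={\bf e}_1 .
\]
The Arnoldi process yields $H_k=H$ and $h_{k+1,k}=h$, so $T_k=T$. As $h\to0$ we have $A\to{\rm diag}(T,\lambda)$, and hence (\ref{sector}) holds for small $h$. The vector ${\bf w}$ is a nonzero multiple of $[{\bf g};-h]$, so its direction tends to that of ${\bf e}_{k+1}$. By (\ref{rep}),
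\[
t^\ell\|\rh_{\ell,k}(t)\|_2/\|{\bf w}\|_2=|u_\ell(t)|,\qquad
t^\ell\|\eh_{\ell,k}(t)\|_2/\|{\bf w}\|_2\to|F_\ell(\lambda)| .
\]
This proves (i). For (ii), choose $\lambda>0$ outside the zeros of the finitely many functions $F_\ell$.
\end{proof}

\begin{rem}\label{limit}
Let $\ell\ge1$. Suppose that some $j$ nodes in the closed sector, $1\le j\le k$, give $u_\ell(t)=0$. Then $C(k,\ell,\vartheta)=\infty$, and the same is true of $C_{\mathbb R}$ if these nodes are closed under conjugation. Indeed, shift the nodes by $1/\Lambda$ and add $k-j$ nodes equal to $\Lambda$. As $\Lambda\to+\infty$, the new function times $\Lambda^{k-j}$ tends to the old one uniformly on $[0,t]$, and Proposition \ref{realize} applies.
\end{rem}

\section{An upper bound for the error in terms of the residual}

In this section $\ell\ge1$, the nodes $\theta_1,\ldots,\theta_m\in\Sigma_\vartheta$ are arbitrary, and we write
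\[
u=u_\ell,\qquad N=m+\ell,\qquad d=d(m,\ell,\vartheta).
\]

\subsection{An energy inequality for divided differences}

Let $\xi_j$ have the Laplace transform $\theta_jU_\ell(z)/(z+\theta_j)$, and put $\eta_j=u-\xi_j$. The transform of $tu'$ is
\[
-(zU_\ell)'=U_\ell\cdot\Big(N-1-\sum_{j=1}^m\frac{\theta_j}{z+\theta_j}\Big).
\]
So we have the closed linear system
\begin{equation}\label{system}
\xi_j'=\theta_j\eta_j,\qquad
tu'=(N-1)u-\sum_{j=1}^m\xi_j=(\ell-1)u+\sum_{j=1}^m\eta_j ,
\end{equation}
with $u=O(t^{N-1})$ and $\xi_j=O(t^N)$ as $t\to0$.

\begin{prop}\label{energy}
Let $\mu=\ell+d-2$. For all $t>0$,
\begin{equation}\label{en}
(\ell-d)\int_0^t\sum_{j=1}^m|\xi_j(\tau)|^2\Big(\frac t\tau\Big)^{\mu}\frac{d\tau}\tau+\sum_{j=1}^m|\eta_j(t)|^2\le m|u(t)|^2 .
\end{equation}
\end{prop}

\begin{proof}
Put $D=t\,d/dt$ and $b=m+1-d=\min\{m+1,N\cos\vartheta\}$. Then
\[
0\le b\le N\cos\vartheta,\qquad \mu=N-1-b .
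\]
Denote $\Delta_j=m\xi_j-\sum_i\xi_i$. By (\ref{system}), $Du=\Delta_j+(N-1)u-m\xi_j$ for each $j$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{var}
\sum_{j=1}^m\re(\bar\xi_j\Delta_j)=m\sum_{j=1}^m|\xi_j|^2-\Big|\sum_{j=1}^m\xi_j\Big|^2\ge0 .
\end{equation}

Fix $j$ with $\theta_j\ne0$ and drop the index. Write $x=t\theta=|x|e^{\ii\phi}$ and $c=\cos\phi\ge\cos\vartheta$, and define
\[
E=|u|^2-|\eta|^2=2\re(\bar\xi u)-|\xi|^2,\qquad Z=\frac{Nc}{|x|}|\xi|^2 .
\]
Using $D\xi=x\eta$ and $u=\xi+\eta$, we find
\begin{align*}
DE&=2\re(\overline{D\xi}\,\eta)+2\re(\bar\xi\,Du)\\
&=2c|x||\eta|^2+2\re(\bar\xi\Delta)+2(N-1)\re(\bar\xi\eta)+2(\ell-1)|\xi|^2,\\
DZ&=-Z+2Nc\re(e^{\ii\phi}\bar\xi\eta).
\end{align*}
Since also $E=2\re(\bar\xi\eta)+|\xi|^2$, it follows that
\begin{equation}\label{ident}
(D-\mu)(E-Z)=2\re(\bar\xi\Delta)+(\ell-d)|\xi|^2+B,
\end{equation}
where
\[
B=2c|x|\,|\eta|^2+2\re\big[(b-Nce^{\ii\phi})\bar\xi\eta\big]+\frac{N(N-b)c}{|x|}|\xi|^2 .
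\]
The Hermitian form $B$ has nonnegative diagonal entries, and its determinant is
\[
2N(N-b)c^2-|b-Nce^{\ii\phi}|^2=N^2c^2-b^2\ge0 .
\]
Hence $B\ge0$. If $\theta_j=0$, then $\xi_j=0$, and (\ref{ident}) holds with $E=Z=B=0$.

Let $G=\sum_j(E_j-Z_j)$. Summing (\ref{ident}) and using (\ref{var}), we get
\[
D(t^{-\mu}G)\ge(\ell-d)\,t^{-\mu}\sum_{j=1}^m|\xi_j|^2 .
\]
As $G=O(t^{2N-1})$ and $\mu\le N-1$, we can integrate from $0$ with no boundary term there. Finally, $Z_j\ge0$ gives $G\le m|u|^2-\sum_j|\eta_j|^2$.
\end{proof}

\begin{rem}
If $d\le\ell$ and $u(t)=0$, then {\rm(\ref{en})} gives $\eta_j(t)=\xi_j(t)=0$ for all $j$. By uniqueness for {\rm(\ref{system})}, $u$ would vanish identically. Therefore, for $\ell\ge1$ and $\vartheta\le\pi/2$,
\[
\varphi_\ell[-\theta_1,\ldots,-\theta_m]\ne0\quad\mbox{for all }\theta_1,\ldots,\theta_m\in\Sigma_\vartheta,
\qquad\mbox{if }\ \cos\vartheta\ge\frac{m-\ell+1}{m+\ell}.
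\]
This is a zero-free sector of Saff--Varga type in $m$ independent variables.
\end{rem}

\subsection{The error bound}

We can now prove the upper bound. It covers the Arnoldi method, the harmonic Arnoldi method, and their thick-restarted versions.

\begin{theorem}\label{upper}
Assume {\rm(\ref{sector})}, and let $\ell\ge1$, $\gamma\ge0$, $t>0$. If $d=d(m,\ell,\vartheta)<\ell$, then
\begin{equation}\label{main}
\|\eh_{\ell,m}(t)\|_2\le\frac{t}{\sqrt{\ell^2-d^2}}\,\|\rh_{\ell,m}(t)\|_2 .
\end{equation}
Moreover, if $m\le\ell-1$, then $\|\eh_{\ell,m}(t)\|_2\le t\|\rh_{\ell,m}(t)\|_2$ for every $\vartheta\le\pi/2$.
\end{theorem}

\begin{proof}
Let $d<\ell$, $\delta=\sqrt{\ell^2-d^2}$ and $X=\sum_j\xi_j$. Note that $\mu+2=\ell+d$. By the Cauchy--Schwarz inequality and (\ref{en}),
\[
\Big(\int_0^t|X|\,d\tau\Big)^2
\le\int_0^t m\sum_{j=1}^m|\xi_j|^2\Big(\frac t\tau\Big)^\mu\frac{d\tau}\tau\cdot\int_0^t\Big(\frac\tau t\Big)^\mu\tau\,d\tau
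\le\frac{m^2|u(t)|^2}{\ell-d}\cdot\frac{t^2}{\ell+d}.
\]
By (\ref{system}), $(\tau|u|)'\ge N|u|-|X|$ almost everywhere. Since $\delta\le\ell$, integration gives
\[
N\int_0^t|u|\,d\tau\le t|u(t)|\Big(1+\frac m\delta\Big)\le\frac N\delta\,t|u(t)| ,
\]
and (\ref{main}) follows from (\ref{reduce}).

If $m\le\ell-1$, then $d\le m+1\le\ell$, and (\ref{en}) yields $|\sum_j\eta_j|\le m|u|$. By (\ref{system}), $\re(tu'\bar u)\ge(\ell-1-m)|u|^2\ge0$. So $|u|$ is nondecreasing, and (\ref{reduce}) applies with $c=1$.
\end{proof}

\begin{rem}
There is no restriction on $t\|A\|_2$, and the hypothesis on $W(T_k)$ in {\rm\cite[Theorem 4.5]{WZX}} is not needed. In fact, the proof uses only that $W(A)\subset\Sigma_{\pi/2}$ and that the nodes lie in $\Sigma_\vartheta$. So $\vartheta$ can be read off from the computed harmonic Ritz values. For one cycle with $k=30$, the value used in {\rm\cite{WZX}}, the condition $d<\ell$ admits angles up to $14^\circ$ for $\ell=1$ and up to $37^\circ$ for $\ell=4$.
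\end{rem}

\section{Lower bounds for complex matrices}

In this section, we show how little Theorem \ref{upper} can be improved. We begin with the two cases in which the answer is exact.

\begin{theorem}\label{exact}
Let $k,\ell\ge1$.
\begin{enumerate}
\item[{\rm(i)}] We always have $C(k,\ell,\vartheta)\ge C_{\mathbb R}(k,\ell,\vartheta)\ge1/\ell$. Both constants equal $1/\ell$ if $(k+\ell)\cos\vartheta\ge k+1$.
\item[{\rm(ii)}] $C(k,\ell,\pi/2)$ is finite if and only if $k\le\ell-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are contained in Theorem \ref{upper}. For (i), take all nodes equal to $\Lambda\to+\infty$. Then $\Lambda^ku_\ell(\tau)\to\tau^{\ell-1}/(\ell-1)!$ boundedly on $(0,t]$, and Proposition \ref{realize}(i) with $\lambda\to0$ gives the lower bound $1/\ell$.

For (ii), let $k\ge\ell$, and take $\ell$ nodes equal to $\ii y/t$ with $y>0$. Then $u_\ell(t)$ is a positive multiple of
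\[
\int_0^1\big(\tau(1-\tau)\big)^{\ell-1}e^{-\ii y\tau}d\tau .
\]
By Poisson's integral, this is a nonzero multiple of the Bessel function $J_{\ell-1/2}(y/2)$, which has positive zeros. Remark \ref{limit} completes the proof.
\end{proof}

For smaller angles, we locate a zero of the residual near a turning point of Kummer's equation.

\begin{theorem}\label{lower}
There is an absolute constant $C_0$ with the following property. Let $k,\ell\ge1$ and $d(k,\ell,\vartheta)\ge\ell+C_0\ell^{1/3}$. Then for every $t>0$ and $\gamma\ge0$ there are a complex matrix $A$ of order $k+1$ satisfying {\rm(\ref{sector})} and a vector ${\bf v}$ such that
\[
\rh_{\ell,k}(t)={\bf 0},\qquad\eh_{\ell,k}(t)\ne{\bf 0}.
\]
\end{theorem}

\begin{proof}
Let $N=k+\ell$. If all $k$ nodes equal $x/t$, then $u_\ell(t)$ is a positive multiple of
\[
M(x)=\int_0^1\tau^{k-1}(1-\tau)^{\ell-1}e^{-x\tau}d\tau .
\]
By Proposition \ref{realize}(ii), it suffices to find a zero of $M$ in the interior of $\Sigma_\vartheta$. Suppose that no constant $C_0$ guarantees such a zero. Then for each $j=1,2,\ldots$ there is a triple $(k,\ell,\vartheta)$ for which $M$ has no zero there, and
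\begin{equation}\label{contra}
N\cos\vartheta\le k+1-\ell-j\ell^{1/3}.
\end{equation}
In particular, $k\ge\ell$ and $k\to\infty$. We will find, along a subsequence, zeros $x_1$ of $M$ with
\begin{equation}\label{goal}
N\cos(\arg x_1)\ge k-\ell-O(\ell^{1/3}).
\end{equation}
By (\ref{contra}), these zeros lie in the interior of $\Sigma_\vartheta$ for large $j$, which is a contradiction. We may assume that $\ell\to\infty$ or that $\ell$ is constant.

{\it Case 1: $\ell\to\infty$.} The function $M$ solves Kummer's equation $xM''+(N+x)M'+kM=0$. Hence $y=x^{N/2}e^{x/2}M$ solves
\[
y''=\frac{(x-x_0)(x-\bar x_0)-2N}{4x^2}\,y,\qquad x_0=k-\ell+2\ii\sqrt{k\ell}=Ne^{\ii\phi}.
\]
Put $x=x_0+\rho\zeta$ with $\rho^3=N^2/\sqrt{k\ell}$. Since $k\le N\le2k$, the number $\rho$ is of the exact order $k^{1/2}\ell^{-1/6}$. Thus $\rho^2/N\to0$ and $\rho/N\to0$. The equation becomes
\[
\frac{d^2y}{d\zeta^2}=\frac{4\ii N^2\zeta+\rho^4\zeta^2-2N\rho^2}{4(x_0+\rho\zeta)^2}\,y .
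\]
Normalize $y$ so that $|y|+|dy/d\zeta|=1$ at $\zeta=0$. Along a subsequence, these initial values and $\phi$ converge. Then $y$ converges locally uniformly in $\zeta$ to a nontrivial solution of an Airy equation $y''=a\zeta y$ with $|a|=1$.

The limit is entire of finite order. If it had no zero, it would be $e^p$ for a polynomial $p$ with $p''+(p')^2=a\zeta$, which is impossible by comparison of degrees. By Hurwitz's theorem, $M$ has a zero $x_1=x_0+O(\rho)$. Since $\sin\phi=2\sqrt{k\ell}/N$, we obtain
\[
N\cos(\arg x_1)=N\cos\phi+O(\rho\sin\phi+\rho^2/N)=k-\ell+O(\ell^{1/3}).
\]

{\it Case 2: $\ell$ is constant.} Put $x=k+\sqrt k\,\zeta$. Up to a factor independent of $\zeta$, the function $x^{N-1}M(x)$ equals
\[
\int_{-\sqrt k}^{\zeta}(\zeta-\omega)^{\ell-1}\big(1+\omega/\sqrt k\big)^{k-1}e^{-\sqrt k\,\omega}\,d\omega .
\]
For $k\ge2$ and $-\sqrt k\le\omega\le0$, the product of the last two factors is at most $e^{1-\omega^2/4}$. So the integral converges, locally uniformly in $\zeta\in\mathbb C$, to
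\[
g(\zeta)=\int_{-\infty}^\zeta(\zeta-\omega)^{\ell-1}e^{-\omega^2/2}d\omega .
\]
This is an entire function of finite order. On the real axis, $\log g$ is $O(\log\zeta)$ at $+\infty$ and tends to $-\infty$ at $-\infty$, so it is not a polynomial. Hence $g$ has a zero, and $M$ has a zero $x_1=k+O(\sqrt k)$. Then $N\cos(\arg x_1)=N-O(1)$, and (\ref{goal}) holds again.
\end{proof}

\begin{rem}
We have not computed $C_0$, and for $\vartheta<\pi/2$ the range $\ell\le d<\ell+C_0\ell^{1/3}$ is not decided. The errors in these examples are nonzero, but they may be small. This is enough to exclude every bound of the form {\rm(\ref{defC})}, even with a constant that depends on $\|A\|_2$.
\end{rem}

\section{The thresholds for real matrices}

For real data the nonreal nodes come in conjugate pairs, and $u_\ell$ is real. In this section, we find the threshold for $\vartheta>\pi/4$, asymptotically in general and exactly for $\vartheta=\pi/2$.

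For $0\ne\theta\in\Sigma_{\pi/2}$, let $f_\theta$ have the Laplace transform $|\theta|^2/(z(z+\theta)(z+\bar\theta))$. If $|\theta|=1$, then $f=f_\theta$ solves
\[
f''+2(\re\theta)f'+f=1,\qquad f(0)=f'(0)=0 .
\]
The quantity $(1-f)^2+(f')^2$ is nonincreasing, so
\begin{equation}\label{f}
0\le f\le2,\qquad (f')^2\le2f,\qquad f(\tau)\le\tau^2/2 .
\end{equation}
Other values of $|\theta|$ correspond to a change of the time scale. The positivity of convolutions of such functions is classical; see \cite{AP} for imaginary $\theta$.

Define
\begin{equation}\label{nu}
\nu(\vartheta)=\sup_{\theta\in\Sigma_\vartheta,\ \omega>0}\frac{-\log|1+\omega^2(1+\theta)^{-2}|}{\log(1+\omega^2)} .
\end{equation}
With $a=1/(1+\theta)$ we have
\begin{equation}\label{pair}
|(1+\ii\omega a)(1+\ii\omega\bar a)|=|1+\omega^2a^2|\ge(1+\omega^2)^{-\nu(\vartheta)} .
\end{equation}
Since $f_\theta\ge0$, its transform at $1+\ii\omega$ is bounded in modulus by its transform at $1$. This gives $\nu\le1/2$. Taking $\theta=\ii\omega$ with $\omega\to\infty$ shows that $\nu(\pi/2)=1/2$. For $\vartheta>\pi/4$ we can have $\re a^2<0$, and hence $\nu(\vartheta)>0$.

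The next theorem shows that the real threshold is asymptotically $k=\ell/\nu(\vartheta)$. Its second part uses the saddle point argument known from the positivity of coefficients of large powers \cite{DA}.

\begin{theorem}\label{realsector}
Let $\pi/4<\vartheta\le\pi/2$, $\nu=\nu(\vartheta)$ and $\ell\ge1$.
\begin{enumerate}
\item[{\rm(i)}] If $\ell<2\lfloor k/2\rfloor\nu$, then there are real data satisfying {\rm(\ref{sector})} with $\rh_{\ell,k}(t)={\bf 0}$ and $\eh_{\ell,k}(t)\ne{\bf 0}$.
\item[{\rm(ii)}] For every $\varepsilon>0$ there is $\ell_0$ such that $C_{\mathbb R}(k,\ell,\vartheta)\le1$ whenever $\ell\ge\ell_0$ and $\ell\ge(\nu+\varepsilon)k$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $p=\lfloor k/2\rfloor$. By (\ref{nu}) and continuity, there are $\omega>0$ and an interior point $\theta$ of $\Sigma_\vartheta$ such that
\[
|1+\omega^2(1+\theta)^{-2}|^{-p}>(1+\omega^2)^{\ell/2}.
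\]
Take the nodes $\theta$ and $\bar\theta$, each $p$ times, and add one large positive node if $k$ is odd. Then $|U_\ell(1+\ii\omega)|>U_\ell(1)$, so $u_\ell$ cannot be nonnegative on $(0,\infty)$. It is positive near $0$, and therefore it has a positive zero. Scaling the nodes moves this zero to $t$, and Proposition \ref{realize}(ii) applies.

(ii) By (\ref{reduce}), it suffices to prove that $u_\ell'=u_{\ell-1}\ge0$. A real node acts by convolution with a positive function, so we may assume that the nodes form $p\le k/2$ conjugate pairs. Fix $\tau>0$, and let $\sigma>0$ minimize $e^{\sigma\tau}U_{\ell-1}(\sigma)$. Let $a_1,\ldots,a_L$, with $L=\ell-1+2p$, consist of the numbers $\sigma/(\sigma+\theta_j)$ and of $\ell-1$ ones. Then $|a_j|\le1$ and $\sigma\tau=\sum_ja_j$. Laplace inversion on the line $\re z=\sigma$ gives
\[
u_{\ell-1}(\tau)=\frac{\sigma e^{\sigma\tau}U_{\ell-1}(\sigma)}{2\pi}\int_{-\infty}^\infty\re\Phi(\omega)\,d\omega,\qquad
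\Phi(\omega)=\prod_{j=1}^L\frac{e^{\ii a_j\omega}}{1+\ii a_j\omega}.
\]
Here $\ell-1\le L\le(1+1/\varepsilon)\ell$. By (\ref{pair}), for large $\ell$,
\[
|\Phi(\omega)|\le(1+\omega^2)^{-(\ell-1-k\nu)/2}\le(1+\omega^2)^{-cL},
\]
where $c>0$ depends only on $\varepsilon$. So the range $|\omega|>L^{-1/3}$ contributes $O(e^{-c'L^{1/3}})$ to the integral, with $c'>0$.

For $|\omega|\le L^{-1/3}\le1/2$, expand $\log\Phi$ in powers of $\omega$. There is no linear term, and the quadratic term is real. Hence $|\log\Phi|\le L\omega^2$ and $|\arg\Phi|\le L|\omega|^3\le1$. So $\re\Phi\ge e^{-L\omega^2}\cos1$ on this range, which contributes at least a constant times $L^{-1/2}$. The integral is therefore positive for all large $\ell$, uniformly in $\tau$ and in the nodes.
\end{proof}

\begin{theorem}\label{realexact}
For $\ell\ge2$, the constant $C_{\mathbb R}(k,\ell,\pi/2)$ is finite if and only if $k\le2\ell+1$. For $\ell=1$, it is finite if and only if $k=1$. It is at most $1$ if $k\le2\ell-1$.
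\end{theorem}

\begin{proof}
If $k\ge2\ell+2$, Theorem \ref{realsector}(i) applies with $\nu=1/2$. If $\ell=1$ and $k\ge2$, apply Remark \ref{limit} to the two nodes $\pm2\pi\ii/t$.

Now let $p$ be the number of nonreal pairs. If $p\le\ell-1$, which always holds for $k\le2\ell-1$, then $u_{\ell-1}$ is a positive multiple of a convolution of functions $f_\theta$ and real exponentials. So $u_\ell$ is nondecreasing, and (\ref{reduce}) holds with $c=1$.

There remains the case $p=\ell\ge2$. It suffices to find an absolute constant $c$ such that
\begin{equation}\label{almost}
(f_{\theta_1}*f_{\theta_2})(\tau)\le c\,(f_{\theta_1}*f_{\theta_2})(t)\qquad\mbox{for all }0\le\tau\le t,
\end{equation}
because this property survives convolution with nonnegative functions.

Let $|\theta|=1$, $f=f_\theta$ and $\kappa=\min\{1,t\}/100$. By (\ref{f}), we have $f''\ge1-f-2\sqrt{2f}\ge1/2$ wherever $f\le1/50$. So every component of the set $\{f\le\kappa^2\}$ has length at most $4\kappa$. Between two components $f$ must exceed $1/50$, since otherwise it would be convex there. As $|(\sqrt f)'|\le1/\sqrt2$, the components are more than $1/3$ apart. Consequently, the part of this set in $[0,t]$ has measure at most $4\kappa(1+3t)\le t/4$.

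For general nodes, put $\alpha_j=\min\{1,|\theta_j|^2t^2\}$. After rescaling, we have $f_{\theta_j}\le2\alpha_j$ on $[0,t]$, and $f_{\theta_j}\ge10^{-4}\alpha_j$ outside a subset of measure at most $t/4$. Hence the convolution in (\ref{almost}) is at most $4t\alpha_1\alpha_2$ on $[0,t]$, and it is at least $10^{-8}t\alpha_1\alpha_2/2$ at $t$.
\end{proof}

\begin{rem}
The upper bounds of this section use only the nodes. So they also hold with thick restarting, with $m$ in place of $k$.
\end{rem}

\section{Testing several $\varphi$-functions simultaneously}

Algorithm 1 of \cite{WZX} stops only when all the residuals for $\ell=0,1,\ldots,s$ are small. One may hope that they cannot vanish together by accident. Let $\vartheta=\pi/2$. By Theorems \ref{exact} and \ref{realexact}, the last residual alone controls the error for $\varphi_s$ if $k\le s-1$, or if $k\le2s+1$ for real data and $s\ge2$. The following theorem shows that the other $s$ residuals cannot extend the complex range beyond $k=2s$, or the real range to any even $k>3s$.

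\begin{theorem}\label{joint}
Let $s\ge1$, $k\ge2s+1$, $t>0$ and $\gamma\ge0$. There are a matrix $A$ of order $k+1$ with $W(A)\subset\Sigma_{\pi/2}$ and a vector ${\bf v}$ such that
\[
\rh_{\ell,k}(t)={\bf 0}\quad\mbox{and}\quad\eh_{\ell,k}(t)\ne{\bf 0},\qquad\ell=0,1,\ldots,s .
\]
If $k$ is even and $k\ge3s+1$, then $A$ and ${\bf v}$ can be taken real.
\end{theorem}

\begin{proof}
Let $Y$ be a large positive multiple of $2\pi$. Put $\Pi(z)=1-z/(\ii Y)$ in the complex case, and $\Pi(z)=1+z^2/Y^2$ in the real case. Let $S$ be the Taylor polynomial of degree $s-1$ at the origin of $(e^z-e^{-1})\Pi(z)^{-s}$, and define
\[
Q(z)=e^{-1}+\Pi(z)^sS(z).
\]
Then $e^z-Q(z)=O(z^s)$ at the origin. The degree of $Q$ is at most $2s-1$ in the complex case and at most $3s-1$ in the real case. In both cases, $\deg Q\le k-2$.

The coefficients of $S$ stay bounded as $Y\to\infty$. For $z=\ii Y+\zeta$ with $\zeta$ bounded, we therefore have $\Pi(z)^sS(z)=O(Y^{-s}Y^{s-1})$. So $e^z-Q(z)\to e^\zeta-e^{-1}$ locally uniformly in $\zeta$, and the limit vanishes at $\zeta=-1+2\pi\ii j$ for all integers $j$. By Hurwitz's theorem, for large $Y$ the function $e^z-Q(z)$ has at least $k$ distinct zeros with negative real part and positive imaginary part.

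Let $z_1,\ldots,z_k$ be $k$ of these zeros or, in the real case, $k/2$ of them and their conjugates. Take $\theta_j=-z_j/t$. For $0\le\ell\le s$, it follows from (\ref{dd}) that
\[
u_\ell(t)=t^{k+\ell-1}Q[\underbrace{0,\ldots,0}_{\ell},z_1,\ldots,z_k]=0,
\]
because the order $k+\ell-1$ of this divided difference exceeds $\deg Q$. Proposition \ref{realize}(ii) completes the proof.
\end{proof}

We end with two examples.

\vspace{0.2cm}\textbf{Example 6.1.} The experiments in \cite{WZX} use $k=30$, $s\le4$ and $\gamma=0.01t$. By Theorem \ref{joint}, for these parameters there are a real $31\times31$ matrix with positive semidefinite symmetric part and a real vector for which all the tested residuals vanish after the first cycle. The algorithm then stops for every tolerance, although none of the computed vectors is exact.

\vspace{0.2cm}\textbf{Example 6.2.} If the residuals only have to be small, the error in the exponential can be of order one. Take $\gamma=0$, $k=2$, $t=1$, ${\bf v}={\bf e}_1$ and
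\[
A=\begin{bmatrix}0&-a&0\\ a&0&-h\\ 0&h&0\end{bmatrix},\qquad a=2\pi j,\quad h=\sqrt{2\pi a+\pi^2},\quad j=1,2,\ldots
\]
Then $e^{-H_2}=I$, so $\yh_{0,2}(1)={\bf e}_1$ and $\rh_{0,2}(1)={\bf 0}$. By (\ref{rec}),
\[
\|\rh_{\ell,2}(1)\|_2\le h|\varphi_\ell(\ii a)|\le2h/a\qquad\mbox{for all }\ell\ge1 .
\]
On the other hand, $e^{-A}$ is the rotation through $\pi$ about the axis $[h,0,a]^{\rm T}$, and hence $\|\eh_{0,2}(1)\|_2=2a/(a+\pi)$. As $j\to\infty$, all the residuals tend to zero uniformly in $\ell$, while the relative error in the exponential tends to $2$.

\end{document}
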